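# Provably Sparse Permutations under Latent Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordering-based methods for causal structure learning look for a permutation of the variables whose induced directed acyclic graph (DAG) has few edges. We study how well this can be done in polynomial time when some causes are unobserved, and show that the answer depends on how the confounding is arranged. Suppose that the variables split into ordered blocks, with confounding only inside blocks and direct effects only from earlier to later blocks. We give an algorithm whose number of *spurious* edges is within a factor $O(\log p\log\log p)$ of the minimum over all $p!$ permutations. It needs either the true graph, or the ordered blocks together with $\binom p2$ exact conditional independence tests of a faithful distribution. In contrast, if direct effects may form any fixed cycle among the blocks, then for every $\epsilon>0$ it is NP-hard to approximate the sparsest permutation within $2^{\log^{1-\epsilon}p}$, even when the true graph is given. Finally, we show that the general problem is equivalent, up to a factor of two and a polynomial change in size, to finding a minimum satisfying assignment of a monotone circuit.

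## 1 Introduction

Every ordering of a set of variables induces a DAG, in which each variable receives an edge from those predecessors on which it depends given the others. If the distribution is faithful to a DAG, the orderings that induce the fewest edges recover its Markov equivalence class (Raskutti and Uhler, 2018). This has led to fast heuristics for finding sparse orderings, such as the Removal-Fill-Degree (RFD) algorithm of Squires, Amaniampong and Uhler (2020). The usual reason for accepting a heuristic is the NP-hardness result of Chickering et al. (2004), whose hard instances have unobserved variables. However, that result concerns exact optimization. It leaves open whether an efficient method can be guaranteed to come close to the sparsest ordering.

**Guarantees under latent confounding.** With latent confounders, there may be no DAG on the observed variables that represents the distribution perfectly. The induced DAG then contains *spurious* edges, which join variables that are independent given some conditioning set. All of its other edges are present under every ordering. An approximation guarantee for the number of spurious edges therefore implies the same guarantee for the total number of edges. It also remains informative on dense graphs, where a guarantee on the total says little.

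We prove three results. Throughout, we assume faithfulness and the absence of selection bias.

1. For *regression graphs*, the block-ordered models of Cox and Wermuth (1993), the number of spurious edges can be approximated within $O(\log p\log\log p)$ in polynomial time, given the graph or its ordered blocks (Theorem 1, Corollary 1). We assume no bound on the degrees, the block sizes or the number of confounders.
2. Every pattern of blocks that contains a cycle makes the problem NP-hard to approximate within $2^{\log^{1-\epsilon}p}$, for both spurious and total edges (Theorem 2).
3. With the graph given, the general problem is equivalent to minimum satisfying assignment for monotone circuits (Theorem 2, Proposition 7).

**Organization of the paper.** Section 2 reviews mixed graphs and related work. Section 3 reduces the problem to topological orderings and derives the lower bound on which our method rests. Section 4 gives the algorithm, its guarantee and its runtime. Section 5 proves the hardness results.

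## 2 Background and Related Work

**Mixed graphs and IMAPs.** An *acyclic directed mixed graph* (ADMG) $\mathcal G$ has a set $V$ of $p$ nodes, directed edges $i\to j$ with no directed cycle, and bidirected edges $i\leftrightarrow j$. The d-separations among the observed nodes of any DAG are the *m-separations* of an ADMG, in which bidirected edges stand for latent confounders (Verma and Pearl, 1990; Richardson, 2003). We write $i\perp j\mid S$ for m-separation. A distribution is *faithful* to $\mathcal G$ if its conditional independences are exactly these statements.

We write $\mathrm{pa}(W)$ for the set of parents of nodes in $W$, and $\mathrm{an}(W)$ for $W$ together with its ancestors. A set $W$ is *ancestral* if $\mathrm{an}(W)=W$. The graph is *ancestral* if no bidirected edge joins a node to one of its ancestors. We call a set *connected* if it is connected by bidirected edges. The maximal connected subsets of $W$ are its *districts*.

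Let $\mathrm{pre}_\pi(j)$ be the set of nodes before $j$ in a permutation $\pi$. The minimal independence map (IMAP) induced by $\pi$ is the DAG

$$\mathcal G_\pi=\{\,i\to j : i\in \mathrm{pre}_\pi(j),\ i\not\perp j\mid \mathrm{pre}_\pi(j)\setminus i\,\}.$$

Following Squires et al. (2020), the *moral subgraph* $\mathcal M_W$ joins $i,j\in W$ when $i\not\perp j\mid W\setminus\{i,j\}$. We build permutations by *removing* nodes from last to first. If $j$ is removed when the remaining set is $W$, then its parents in $\mathcal G_\pi$ are its neighbors in $\mathcal M_W$.

A *collider path* is a path on which both edges at each interior node have an arrowhead at that node. A single edge is a collider path. Richardson (2003) shows that $i\perp j\mid S$ if and only if $S$ separates $i$ from $j$ in the undirected graph on $A=\mathrm{an}(S\cup\{i,j\})$ that joins the ends of every collider path of $\mathcal G[A]$. We use two consequences.

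* **(M1)** If $i,j\in W$ are joined by a collider path in $\mathcal G[\mathrm{an}(W)]$, then they are adjacent in $\mathcal M_W$. If $W$ is ancestral, the converse holds.
* **(M2)** Let $W$ be ancestral, let $u\in W$ have no children in $W$, and let $C$ be the district of $W$ containing $u$. Then the neighbors of $u$ in $\mathcal M_W$ are $(C\cup\mathrm{pa}(C))\setminus u$.

The second follows from the first, since every edge of a collider path from $u$, except possibly the last, is bidirected.

**Regression graphs.** An ADMG is a *regression graph* if $V$ can be split into ordered blocks $V_1,\dots,V_T$ so that bidirected edges stay inside blocks and directed edges go from earlier to later blocks. These are also called multivariate regression chain graphs (Cox and Wermuth, 1993). They describe variables measured in stages, with confounding within each stage. They include all DAGs, where every block is a single node, and all *covariance graphs*, where there is one block.

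**Ordering-based algorithms.** Solus et al. (2021) search greedily over permutations. RFD instead removes nodes using three scores computed from moral subgraphs: the number of edges removed by marginalizing a node, the number added, and the node's degree. We know of no approximation guarantee for either method under confounding. Bernstein et al. (2020) handle confounders by searching over posets, which yields ancestral graphs and is a different objective from ours. Oh et al. (2026) discuss how the sparsest permutation objective differs from that of sparse Cholesky ordering.

**Approximating elimination orderings.** For undirected graphs, the counterpart of our problem is minimum fill-in. Agrawal et al. (1993) approximate the total number of edges within $O(\sqrt d\log^4p)$ on graphs of maximum degree $d$. Natanzon et al. (2000) add at most $8k^2$ edges when $k$ suffice. Cao and Sandeep (2017) rule out approximation schemes for both objectives unless P = NP.

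For covariance graphs, the total number of edges is a node version of the hierarchical clustering cost of Dasgupta (2016). That cost can be approximated using spreading metrics (Roy and Pokutta, 2016; Charikar and Chatziafratis, 2017). Such bounds are relative to the total cost, so they do not control the excess over the true graph. We also use spreading metrics (Even et al., 2000), and the integral in Proposition 5 is the region-growing argument of Seymour (1995). The new ingredient is a family of spreading constraints that is paid for by the spurious edges alone.

## 3 Theoretical Results

We begin with the quantity to be minimized.

**Definition 1.** A pair $i,j$ is *separable* if $i\perp j\mid S$ for some $S$. An edge of $\mathcal G_\pi$ is *spurious* if its ends are separable. We write $\mathrm{sp}(\pi)$ for the number of spurious edges, and $k=\min_\pi \mathrm{sp}(\pi)$.

If $m$ pairs are not separable, then $|\mathcal G_\pi|=m+\mathrm{sp}(\pi)$ for every $\pi$. By (M1), a pair is separable exactly when no collider path joins it in $\mathcal G[\mathrm{an}(\{i,j\})]$. This can be checked in polynomial time.

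**Maximal nodes.** RFD tries to remove a node with no remaining descendants. Our first result shows that this restriction loses nothing, even when every permutation has spurious edges.

**Proposition 1.** *Given an ADMG $\mathcal G$ and a permutation $\pi$, one can find in polynomial time a topological ordering $\pi'$ such that every pair adjacent in $\mathcal G_{\pi'}$ is adjacent in $\mathcal G_\pi$.*

*Proof.* Let $W_t$ consist of the first $t$ nodes of $\pi$, and let $A_t=\mathrm{an}(W_t)$. Form $\pi'$ by listing the sets $A_t\setminus A_{t-1}$ in turn, each in topological order. Since each $A_t$ is ancestral, $\pi'$ is topological.

Let $i\to j$ be an edge of $\mathcal G_{\pi'}$, and let $t$ be the larger of the positions of $i$ and $j$ in $\pi$. The set $\mathrm{pre}_{\pi'}(j)\cup j$ is ancestral, so by (M1) it contains a collider path from $i$ to $j$. Since $j\in A_t$, this set lies in $A_t$. By (M1) again, $i$ and $j$ are adjacent in $\mathcal M_{W_t}$, and hence in $\mathcal G_\pi$. ∎

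For the rest of this section, $\mathcal G$ is a regression graph. Write $V_{<t}=V_1\cup\dots\cup V_{t-1}$.

**Proposition 2.** *Let $j\in V_t$ and $i\in (V_{<t}\cup V_t)\setminus j$. Then $i$ and $j$ are nonadjacent in $\mathcal G$ if and only if $i\perp j\mid V_{<t}\setminus i$. In particular, the separable pairs are exactly the nonadjacent pairs.*

*Proof.* Adjacent nodes are never separated. Suppose that $i$ and $j$ are nonadjacent. The set $W=V_{<t}\cup\{i,j\}$ is ancestral, $j$ has no children in $W$, and $\{j\}$ is a district of $W$. By (M2), the neighbors of $j$ in $\mathcal M_W$ are its parents, and $i$ is not one of them. ∎

**The cost of a removal.** Fix a block $U$. For $u\in U$ and $P\subseteq U$, let

$$N[u]=\{u\}\cup\{v: v\leftrightarrow u\}\cup\mathrm{pa}(u),\qquad N[P]=\bigcup_{u\in P}N[u].$$

A node other than $u$, in $U$ or in an earlier block, is adjacent to $u$ exactly when it lies in $N[u]$. Suppose that a topological ordering removes $u$ while its district is $C$. By (M2) and Proposition 2, the number of spurious edges into $u$ is

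$$d_C(u)=\big|(C\cup\mathrm{pa}(C))\setminus N[u]\big|. \tag{1}$$

This cost can only decrease as $C$ shrinks. A good ordering therefore breaks up districts early, at a low cost. Local scores need not detect how to do this.

**Example 1.** Consider a covariance graph with $w+1$ hubs, each joined to all other nodes, and no further edges. The moral subgraph is complete as long as a hub remains. While all hubs remain, a search of depth $w$ sees only zero removal scores, zero fill scores and equal degrees. Depending on how ties are broken, RFD with depth $w$ may remove almost all of the other nodes first. For fixed $w$, this creates $\Theta(p^2)$ spurious edges. Removing the hubs first creates none.

**Budgets.** We replace local scores by a global lower bound. For a topological ordering $\pi$ and $u\in U$, let $\ell_\pi(u)$ count the spurious edges that are incident to $u$ and point into $U$. Each spurious edge is counted at most twice, so

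$$\sum_{u\in V}\ell_\pi(u)\le 2\,\mathrm{sp}(\pi). \tag{2}$$

**Proposition 3.** *Let $\pi$ be topological, let $P\subseteq U$ be connected, and let $u$ be the last node of $P$ in $\pi$. Then $\ell_\pi(u)\ge |N[P]\setminus N[u]|$.*

*Proof.* Let $v\in N[P]\setminus N[u]$. Then $u$ and $v$ are nonadjacent in $\mathcal G$, hence separable. The district $C$ from which $u$ is removed contains $P$.

If $v\in\mathrm{pa}(P)$, or if $v\in U$ precedes $u$, then $v\in C\cup \mathrm{pa}(C)$, so $v\to u$ is an edge of $\mathcal G_\pi$. Otherwise $v\in U$ follows $u$. Then $P\cup v$ is connected and has last node $v$, so $u\to v$ is an edge of $\mathcal G_\pi$. In both cases the edge is counted by $\ell_\pi(u)$. ∎

To turn this into linear constraints, we compare each node with a reference node $r\in U$ whose neighborhood is at least as large. For an integer $\delta\ge1$, let

$$U_r=\{u\in U:|N[u]|\le|N[r]|\},\qquad c_{r,\delta}(u)=|N[r]\setminus N[u]|+\delta .$$

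**Definition 2.** A vector $x\in\mathbb R_{\ge0}^U$ is a *budget* for $U$ if

$$\sum_{i=1}^{\delta}\ \sum_{u\in P_i}\frac{x_u}{c_{r,\delta}(u)}\ \ge\ \frac{\delta}{6} \tag{3}$$

for every $r\in U$, every $\delta\ge1$, all distinct nodes $y_1,\dots,y_\delta\notin N[r]$, and all bidirected paths $P_1,\dots,P_\delta$ in $U_r$ that start at $r$ and satisfy $y_i\in N[P_i]$. We write $x(C)=\sum_{u\in C}x_u$.

**Proposition 4.** *For every topological ordering $\pi$, the restriction of $\ell_\pi$ to $U$ is a budget.*

*Proof.* Fix a constraint (3). It suffices to show that at least $\delta/2$ of the paths contain a node $u$ with $3\ell_\pi(u)\ge c_{r,\delta}(u)$.

Suppose not, and let $P$ be the union of the paths that contain no such node. Then $P$ is connected and contains $r$, and $N[P]$ contains at least $\delta/2$ of the nodes $y_i$. Let $u$ be the last node of $P$ in $\pi$. Since $N[r]\subseteq N[P]$, Proposition 3 gives

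$$\ell_\pi(u)\ge |N[r]\setminus N[u]|.$$

Since $u\in U_r$, it also gives

$$\ell_\pi(u)\ge |N[P]|-|N[u]|\ge |N[r]|+\delta/2-|N[u]|\ge\delta/2 .$$

Adding the first bound to twice the second yields $3\ell_\pi(u)\ge c_{r,\delta}(u)$. This contradicts the choice of $P$. ∎

**Cheap cuts.** We now show that a budget can pay for breaking up any district. Fix a budget $x$ for $U$, and define

$$K=\ln\log_2\big(24\,x(U)+4\big),\qquad \Phi(z)=25K\,z\,\ln\max\{1,24z\}.$$

The ratio $\Phi(z)/z$ is nonnegative and nondecreasing. Hence $\Phi$ is nondecreasing, and $\Phi(z)+\Phi(z')\le\Phi(z+z')$.

Let $C\subseteq U$ be connected, let $r\in C$ maximize $|N[r]|$, and suppose that $\delta=d_C(r)\ge1$. Write $c=c_{r,\delta}$. A node counted by $d_C(u)$ is either counted by $d_C(r)$ or lies in $N[r]\setminus N[u]$. Thus

$$d_C(u)\le c(u)\qquad\text{for all }u\in C. \tag{4}$$

Give each $u\in C$ the length $\lambda_u=x_u/c(u)$. Let $h(u)$ be the least total length of a bidirected path in $C$ from $r$ to $u$, counting both ends. For $t\in[0,1/6)$, partition $C$ into

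$$A_t=\{u:h(u)\le t\},\quad Z_t=\{u:h(u)-\lambda_u\le t<h(u)\},\quad B_t=\{u:h(u)-\lambda_u>t\}.$$

Write $c(Z_t)=\sum_{u\in Z_t}c(u)$.

**Proposition 5.** *For every $t\in[0,1/6)$, no edge joins $A_t$ to $B_t$, and $Z_t$ is nonempty. For some such $t$,*

$$\tfrac{25}{24}\,c(Z_t)+\Phi(x(A_t))+\Phi(x(B_t))\le\Phi(x(C)). \tag{5}$$

*Proof.* If $u\in A_t$ and $v\in C$ are adjacent, then $h(v)-\lambda_v\le h(u)\le t$. Hence $v\notin B_t$.

Let $y_1,\dots,y_\delta$ be the nodes counted by $d_C(r)$. For each $i$, choose $u_i\in C$ with $y_i\in N[u_i]$, and let $P_i$ be a shortest path in $C$ from $r$ to $u_i$. Since $C\subseteq U_r$, constraint (3) applies, so $h(u_i)\ge1/6$ for some $i$. This node is not in $A_t$, and $r$ is not in $B_t$. As $C$ is connected, $Z_t$ is nonempty. In particular, $c(Z_t)\ge1$.

Put $s=x(C)$ and $\nu(t)=\int_0^t c(Z_\tau)\,d\tau$. A node $u$ lies in $Z_\tau$ for an interval of length at most $\lambda_u$, so it contributes at most $x_u$ to $\nu(t)$. It contributes exactly $x_u$ if $u\in A_t$, and nothing if $u\in B_t$. Therefore

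$$x(A_t)\le\nu(t),\qquad x(B_t)\le s-\nu(t),\qquad \nu(1/6)\le s. \tag{6}$$

Let $z(t)=\min\{\nu(t),s-\nu(t)\}$. Since $\nu$ grows at rate at least one, $1/24\le z(t)\le s/2$ for all $t\in[1/24,1/8]$. Substituting $\nu$ for $t$, and treating the ranges $\nu\le s/2$ and $\nu\ge s/2$ separately, we get

$$\int_{1/24}^{1/8}\frac{c(Z_t)\,dt}{z(t)\ln(s/z(t))}\ \le\ 2\int_{1/24}^{s/2}\frac{dz}{z\ln(s/z)}\ =\ 2\ln\log_2(24s)\ \le\ 2K .$$

The interval on the left has length $1/12$. Hence for some $t$ in it, with $z=z(t)$,

$$c(Z_t)\le 24K\,z\ln(s/z).$$

Both $z$ and $s-z$ are at least $1/24$, so

$$\Phi(s)-\Phi(z)-\Phi(s-z)=25K\Big(z\ln\frac sz+(s-z)\ln\frac{s}{s-z}\Big)\ge\tfrac{25}{24}\,c(Z_t).$$

By (6), $\Phi(x(A_t))+\Phi(x(B_t))\le\Phi(z)+\Phi(s-z)$. This proves (5). ∎

## 4 Method

Proposition 4 shows that a sparse permutation yields a small budget. Proposition 5 lets us go in the other direction. We combine the two in the *Budget-and-Cut* (BC) algorithm.

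> **Algorithm 1: BC**
>
> **Input:** Regression graph $\mathcal G$ with blocks $V_1,\dots,V_T$
>
> **Output:** Permutation $\pi$
>
> Let $\pi$ be empty. For $U=V_T,\dots,V_1$:
>
> 1. Compute a budget $x$ for $U$ that minimizes $x(U)$, and let $W=U$.
> 2. While $W\neq\emptyset$:
>    - Pick a district $C$ of $W$ and a node $r\in C$ maximizing $|N[r]|$.
>    - If $d_C(r)=0$, let $Z=\{r\}$.
>    - Otherwise, let $Z=Z_t$ for some $t\in[0,1/6)$ with $c(Z_t)+\Phi(x(A_t))+\Phi(x(B_t))\le\Phi(x(C))$.
>    - Remove $Z$ from $W$, and put its nodes at the front of $\pi$ in any order.
>
> Return $\pi$.

**Description of BC.** Within a district, the algorithm first tries the node with the largest neighborhood, and removes it if this is free. If it is not free, the budget constraints force some part of the district to be far from that node, and the algorithm cuts between them. In Example 1, it removes the hubs first and creates no spurious edges. If no blocks are supplied with the graph, we take the districts of $V$ in topological order.

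**Theorem 1.** *Let $\mathcal G$ be a regression graph, and let $k$ be the minimum number of spurious edges over all permutations. If $k=0$, then BC returns a permutation with no spurious edges. Otherwise, it returns a permutation $\pi$ with*

$$\mathrm{sp}(\pi)\le 50\,k\,\ln(48k)\,\ln\log_2(48k+4).$$

*In particular, both $\mathrm{sp}(\pi)$ and $|\mathcal G_\pi|$ are within a factor $O(\log p\log\log p)$ of optimal.*

*Proof.* By Proposition 5, each iteration finds a nonempty set $Z$, so the algorithm terminates. Its output is topological, so (1) gives the cost of each removal.

Fix a block $U$, and consider the potential $\sum_C\Phi(x(C))$, summed over the districts of $W$. Initially it is at most $\Phi(x(U))$. An iteration with $d_C(r)=0$ costs nothing and does not increase the potential.

In any other iteration, each $u\in Z_t$ is removed from a district contained in $C$. By (4), the iteration costs at most $c(Z_t)$. Each district of $C\setminus Z_t$ lies in $A_t$ or in $B_t$. Hence the potential falls by at least

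$$\Phi(x(C))-\Phi(x(A_t))-\Phi(x(B_t))\ge c(Z_t).$$

It follows that at most $\Phi(x(U))$ spurious edges point into $U$.

By Proposition 1, some topological ordering has exactly $k$ spurious edges. By Proposition 4 and (2), the minimum budgets satisfy $\sum_Ux(U)\le2k$. Summing over the blocks gives the stated bound. The last claim follows from $k\le p^2$ and $|\mathcal G_\pi|=m+\mathrm{sp}(\pi)$. ∎

The proof also supplies a certificate on each instance: every permutation has at least $\frac12\sum_Ux(U)$ spurious edges.

### 4.1 Runtime

**Proposition 6.** *BC can be implemented in deterministic polynomial time.*

*Proof.* Step 1 is a linear program, and its constraints can be separated as follows. For each $r$ and each $\delta\le p$, compute shortest paths from $r$ in $U_r$ with node lengths $x_u/c_{r,\delta}(u)$. For each $y\notin N[r]$, this gives a shortest path $P$ with $y\in N[P]$, if there is one. Some constraint for $(r,\delta)$ is violated exactly when the $\delta$ nearest nodes $y$ violate it. The ellipsoid method therefore solves the program in polynomial time (Grötschel et al., 1988).

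There are at most $p$ iterations of Step 2 in total, and each has at most $2p+1$ distinct partitions $(A_t,Z_t,B_t)$. By (5), one of them passes the test with slack at least $1/24$. It thus suffices to evaluate the slacks to additive error $1/100$ and choose the largest. ∎

**Using conditional independence tests.** By Proposition 2, one test per pair recovers the graph once the ordered blocks are known.

**Corollary 1.** *Suppose that a distribution is faithful to a regression graph whose ordered blocks are known. Then a permutation satisfying Theorem 1 can be found in polynomial time from $\binom p2$ exact conditional independence tests. For a covariance graph, marginal independence tests suffice.*

Some information about the order is needed. A DAG is a regression graph with $k=0$, and a permutation with no spurious edges reveals its Markov equivalence class. Finding that class from tests alone takes exponentially many tests in the worst case (Franquesa Monés et al., 2026).

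**A consequence for graph completion.** An undirected graph is *trivially perfect* if its edges are the ancestor–descendant pairs of a rooted forest.

**Corollary 2.** *The minimum number of edges whose addition makes a $p$-node graph trivially perfect can be approximated within $O(\log p\log\log p)$ in polynomial time.*

*Proof.* Regard the graph as a covariance graph. Each removed node is joined to the rest of its district, and the process continues separately in the new districts. Hence the skeleton of $\mathcal G_\pi$ is a trivially perfect supergraph, with $\mathrm{sp}(\pi)$ added edges.

Conversely, take any trivially perfect supergraph, and remove the nodes of its forest with ancestors first. The district of each node then lies within its subtree, so the induced skeleton is contained in the supergraph. The two optima are therefore equal, and Theorem 1 applies. ∎

## 5 Hardness Results

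We now show that the block order in Theorem 1 cannot be relaxed. Let $Q$ be a directed graph, possibly with loops. An ADMG *has pattern* $Q$ if its nodes can be assigned to nodes of $Q$ so that the two ends of every bidirected edge are assigned to the same node, and every directed edge follows an arc of $Q$. If $Q$ is acyclic, every ADMG with pattern $Q$ is a regression graph.

In *minimum monotone satisfying assignment* (MMSA), we are given a circuit of AND and OR gates. We must satisfy it with as few true inputs as possible. For every $\epsilon>0$, it is NP-hard to approximate MMSA within $2^{\log^{1-\epsilon}n}$ on instances of size $n$ (Dinur and Safra, 2004). The reduction below uses directed edges as precedence constraints, an idea related to the hardness of AND/OR scheduling (Goldwasser and Motwani, 1997).

**Theorem 2.** *Fix a pattern $Q$ that contains a directed cycle or a loop. Consider minimizing either $\mathrm{sp}(\pi)$ or $|\mathcal G_\pi|$, given an ancestral graph $\mathcal G$ with pattern $Q$. There is a polynomial-time reduction from MMSA to this problem that turns any $\rho$-approximate permutation into a $2\rho$-approximate assignment. Consequently, for every $\epsilon>0$, both objectives are NP-hard to approximate within $2^{\log^{1-\epsilon}p}$.*

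*Proof.* Take a circuit with $n$ elements, counting inputs and gates. We may assume that it has no constants, that every gate has two inputs, and that its output $o$ is a gate. Let $\mu\ge1$ be its optimum.

*The graph.* Let $L\ge1$ be the length of a cycle of $Q$. For a node $a$ and a set $B$, write $a\Rightarrow B$ to mean that we add a directed path with $L$ edges from $a$ to each node of $B$. All interior nodes of these paths are new.

For each element $g$, create nodes $s_g,a_g,a'_g$ and a set $B_g$. The set has $4n$ nodes if $g$ is an input, and $4n^2$ nodes if $g$ is a gate. Add

$$s_g\leftrightarrow a_g\leftrightarrow a'_g,\qquad a'_g\leftrightarrow b\ \ (b\in B_g),\qquad s_g\Rightarrow B_g .$$

We call $a_g$ and $a'_g$ the *locks* of $g$, and connect them as follows.

* If $g=f\vee f'$, add $a_g\Rightarrow B_f$ and $a'_g\Rightarrow B_{f'}$.
* If $g=f\wedge f'$, add $a_g\Rightarrow B_f\cup B_{f'}$ and $a'_g\Rightarrow B_f\cup B_{f'}$.
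* If $g$ is an input, add $a_g\Rightarrow B_o$ and $a'_g\Rightarrow B_o$.

Let $q$ be the number of nodes so far. Add a set $Y$ of $H=q^2$ nodes, with edges $y\to s_g$ for all $y\in Y$ and all $g$.

The nodes of the sets $B_g$ have no children, and the locks have no parents. No lock of $g$ is an ancestor of a node of $B_g$. Hence the graph is acyclic and ancestral.

To see that it has pattern $Q$, number the nodes of the cycle $0,\dots,L-1$. Assign the $j$th interior node of each directed path to $j$, assign $Y$ to $L-1$, and assign everything else to $0$.

*Counting edges.* In a topological ordering, call a node *heavy* if its district contains some $s_g$ when it is removed. By (M2), a heavy node has all of $Y$ as parents in $\mathcal G_\pi$. No other node has a parent in $Y$, and the nodes of $Y$ have no parents. At most $H$ edges have both ends outside $Y$.

Each pair $y\in Y$, $b\in B_g$ is separable. Indeed, $\{b\}$ is a district of $\mathrm{an}(\{b,y\})$ and $y\notin\mathrm{pa}(b)$, so (M2) applies. Thus each heavy node of a set $B_g$ receives at least $H$ spurious edges.

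*From an assignment to a permutation.* Fix a satisfying assignment with $\mu$ true inputs. In what follows, interior nodes of the directed paths are removed as soon as they have no remaining children. They are never heavy.

First remove $B_g$ for each true input $g$. Next, go through the true gates in evaluation order. For each one, some lock has no remaining children. Remove that lock, which disconnects $B_g$ from $s_g$, and then remove $B_g$.

The set $B_o$ is now gone. We can therefore treat the false inputs in the same way, and then the false gates in evaluation order. Finally, remove the remaining nodes in reverse topological order.

The only heavy nodes are the $4n\mu$ nodes removed for the true inputs, and at most three further nodes per element. Hence

$$\mathrm{sp}(\pi)\le|\mathcal G_\pi|\le H(4n\mu+3n+1)\le 8nH\mu. \tag{7}$$

*From a permutation to an assignment.* Given any $\pi$, we find a satisfying assignment with at most $\mathrm{sp}(\pi)/(4nH)$ true inputs. By Proposition 1, we may assume that $\pi$ is topological. Call $g$ *forced* if every node of $B_g$ is heavy.

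If some gate is forced, then $\mathrm{sp}(\pi)\ge4n^2H$, and we set all inputs to true. Otherwise, set exactly the forced inputs to true. Each of them accounts for $4nH$ spurious edges, so it remains to show that the circuit is satisfied.

Let $\tau(g)$ be the time at which the last remaining node of $B_g$ is removed. The node $s_g$ is still present at that time, since it is an ancestor of every node of $B_g$. Hence, if $g$ is not forced, one of its locks is removed before $\tau(g)$. All descendants of that lock are removed earlier still.

We show by induction on $\tau(g)$ that every $g$ with $\tau(g)\le\tau(o)$ is true.

* An input that is not forced has $\tau(g)>\tau(o)$, so the claim holds for inputs.
* An OR gate has an input $f$ with $\tau(f)<\tau(g)$, and $f$ is true by induction.
* For an AND gate, the same holds for both inputs.

Thus $o$ is true.

By (7), a $\rho$-approximate permutation for either objective has $\mathrm{sp}(\pi)\le8\rho nH\mu$. It therefore yields an assignment with at most $2\rho\mu$ true inputs. Since $p$ is polynomial in $n$, the hardness claim follows from that of MMSA with $\epsilon/2$ in place of $\epsilon$. ∎

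Theorems 1 and 2 together cover every pattern. An acyclic pattern admits the ratio $O(\log p\log\log p)$. No other pattern admits a polylogarithmic ratio unless P = NP. Appendix A extends the hardness to Gaussian covariance matrices, under randomized reductions.

**The converse reduction.** Monotone circuits account for all of the difficulty of the general problem.

**Proposition 7.** *For either objective, an ADMG can be converted in polynomial time into a monotone circuit with the same optimum. Any satisfying assignment can be converted in polynomial time into a permutation whose cost is at most the number of true inputs.*

*Proof.* For each node $u$, let $Y_u=V\setminus u$ if we count all edges. If we count spurious edges, let $Y_u$ be the set of nodes separable from $u$. Create $p$ inputs for $u$, and let $\beta_u$ be the number of them that are true.

Define sets $\emptyset=R_0\subseteq R_1\subseteq\dots\subseteq R_p$ as follows. A node $u\notin R_t$ enters $R_{t+1}$ if all of its children lie in $R_t$ and

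$$\beta_u+\big|Y_u\setminus(C\cup\mathrm{pa}(C))\big|\ge|Y_u|, \tag{8}$$

where $C$ is the district of $V\setminus R_t$ containing $u$. The circuit accepts if $R_p=V$.

The statement $y\in C\cup\mathrm{pa}(C)$ is a reachability statement. It has a monotone circuit of polynomial size in the indicators of $V\setminus R_t$. By De Morgan's laws, its negation has such a circuit in the indicators of $R_t$. Condition (8) is a threshold function of these negations and of the inputs, so a sorting network computes it. Hence the whole circuit is monotone and has polynomial size. Any constants can be propagated away.

Suppose that the circuit accepts. Remove the nodes in the order in which they enter the sets $R_t$. This gives a topological ordering. Districts only shrink, so by (M2) and (8) each node $u$ costs at most $\beta_u$.

Conversely, take an optimal topological ordering, which exists by Proposition 1, and let $\beta_u$ be the cost of $u$ in it. By induction on $t$, the last $t$ nodes of this ordering lie in $R_t$. Hence the circuit accepts. ∎

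**The ratio for regression graphs.** In *multicut*, we must delete as few edges as possible from an undirected graph so that each of several given pairs of nodes is disconnected.

**Proposition 8.** *There is a polynomial-time reduction from multicut to minimizing $\mathrm{sp}(\pi)$ on regression graphs with two blocks. It turns any $\rho$-approximate permutation into a $\frac52\rho$-approximate multicut.*

The proof is in Appendix B. The best ratio that we know of for multicut is logarithmic (Garg et al., 1996), and every constant ratio is NP-hard under the Unique Games Conjecture (Chawla et al., 2006). Improving Theorem 1 to $o(\log p)$ would therefore also improve the approximation of multicut.

## 6 Discussion

We have classified the approximability of the sparsest permutation according to the pattern of latent confounding. When the confounded blocks can be ordered, a linear program finds a permutation with nearly the fewest spurious edges, at any density. When direct effects can form a cycle among the blocks, the problem is as hard as MMSA. In that case, unless P = NP, no deterministic polynomial-time ordering rule has a polylogarithmic guarantee, even if it knows the graph.

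Several questions remain. Our guarantees assume exact conditional independence information, and we have not evaluated BC empirically. A practical version would need a faster way to compute budgets. We also do not handle selection bias, where the problem includes minimum fill-in, and we do not obtain a polylogarithmic ratio for that problem. Our analysis uses the fact that the cost (1) decreases as a district shrinks, which fails for undirected elimination.

# Supplementary Material

## A Hardness for Gaussian covariance matrices

**Corollary 3.** *Fix $\epsilon>0$. Suppose that the input is an exact integer covariance matrix of a Gaussian distribution faithful to an ancestral graph. Unless NP = RP, no polynomial-time algorithm finds a permutation within a factor $2^{\log^{1-\epsilon}p}$ of optimal for either objective.*

*Proof.* Take the graph from Theorem 2, and replace each bidirected edge by a latent common parent. The resulting DAG has at most $p^2$ nodes. Consider a linear Gaussian model on it with unit noise variances. The entries of the observed covariance matrix $\Sigma$ are integer polynomials in the edge weights, of degree at most $2p^2$.

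Variables $i$ and $j$ are independent given $S$ exactly when $\det\Sigma_{i\cup S,\,j\cup S}=0$. If $i\perp j\mid S$, this determinant vanishes identically. Otherwise it is a nonzero polynomial, of degree at most $2p^3$. This is because generic linear Gaussian models are faithful (Spirtes et al., 2000), and rescaling the variables makes all noise variances equal to one.

Draw the weights independently and uniformly from $\{1,\dots,4p^52^p\}$. There are at most $p^22^p$ statements. By the Schwartz–Zippel lemma and a union bound, the distribution is faithful with probability at least $1/2$. The matrix $\Sigma$ can be computed in polynomial time.

Run the supposed algorithm on $\Sigma$, and convert its output into a satisfying assignment as in Theorem 2. The assignment and its size can be checked. This solves the NP-hard gap version of MMSA with one-sided error. ∎

## B Proof of Proposition 8

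Take a multicut instance with $m_0$ edges, pairs $(s_1,t_1),\dots,(s_\kappa,t_\kappa)$ and optimum $\mu\ge1$. Let $M=2\kappa m_0$.

The second block contains the following nodes, joined by bidirected edges.

* For each node $a$ of the instance, there is a set $K_a$ of $M$ nodes.
* For each edge $e=ab$, there is a node $e$ joined to all of $K_a\cup K_b$.
* For each $i$, there is a set $S_i$ of $M$ *terminals* joined to all of $K_{s_i}$, and a set $T_i$ of $M$ terminals joined to all of $K_{t_i}$.

Let $H$ be the square of the size of this block. The first block has no internal edges. It consists of a set $Y_0$ of size $2\kappa H$, and sets $Y_i,Y'_i$ of size $H$ for $1\le i\le\kappa$. The parents of each node of $S_i$ are

$$Y_0\cup Y_i\cup\bigcup_{1\le j<i}(Y_j\cup Y'_j).$$

The parents of each node of $T_i$ are the same, with $Y'_i$ in place of $Y_i$. No other node has parents.

*From a multicut to a permutation.* First remove the nodes corresponding to an optimal multicut. Each receives at most $4\kappa H$ edges from the first block.

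Next, remove the terminals in decreasing order of $i$. No district now meets both $S_i$ and $T_i$, so each terminal, when removed, already has all the parents of its district. Then remove the rest of the second block, and finally the first block. These later removals create no spurious edges from the first block.

At most $H$ edges lie inside the second block. Hence $k\le4\kappa H\mu+H\le5\kappa H\mu$.

*From a permutation to a multicut.* Given $\pi$, we find a multicut of size at most $\mathrm{sp}(\pi)/(2\kappa H)$. By Proposition 1, assume that $\pi$ is topological. If $\mathrm{sp}(\pi)\ge MH$, delete all $m_0$ edges.

Otherwise, let $X$ be the set of nonterminal nodes whose district contains a terminal when they are removed. Each of them receives a spurious edge from every node of $Y_0$. Hence $|X|\le\mathrm{sp}(\pi)/(2\kappa H)<M$.

We claim that the edges represented in $X$ form a multicut. Suppose that they do not separate $s_i$ from $t_i$. Every set $K_a$ has a node outside $X$, so some path of nonterminals from $K_{s_i}$ to $K_{t_i}$ avoids $X$. This path stays intact while any node of $S_i\cup T_i$ remains, since otherwise its first removed node would belong to $X$.

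Consider whichever of $S_i$ and $T_i$ is exhausted first. Each of its $M$ nodes is removed from a district that meets the other set, and so receives at least $H$ spurious edges. This gives $\mathrm{sp}(\pi)\ge MH$, a contradiction.

A $\rho$-approximate permutation therefore yields a multicut of size at most $5\rho\kappa H\mu/(2\kappa H)=\frac52\rho\mu$. ∎
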